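\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\nobs}{n_{\mathrm{obs}}}
\newcommand{\nrand}{n_{\mathrm{rand}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{The cost of nuisance error in nonparametric tests\\ of the causal null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust tests of the hypothesis that a causal dose-response curve is flat are justified by assuming that a product of two nuisance errors is negligible. We determine what can be detected when it is not. Suppose that the outcome is bounded, that overlap holds, and that the root mean square of the product over exposure values is at most a known number $r$. Let $S$ be any set of curves whose total variation is at most a fixed fraction of the outcome bound. We show that testing against $S$ in the observational study is as hard as testing, in a randomized experiment, against all curves within $L_2$ distance $r$ of $S$. The equivalence holds up to a constant factor in $r$ and a subpolynomial factor in the sample size, and both sample sizes are given by one formula involving only inner products of curves. The exposure may be discrete, continuous or mixed, and $S$ need not be convex or symmetric. Our test is based on a finite-sample lower confidence bound for the size of the effect. It is designed to establish the statistical limit and is not computationally efficient.
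\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

An exposure has no average causal effect when its dose-response curve is flat. Westling (2022) gave a nonparametric test of this hypothesis that allows observed confounding and an arbitrary real-valued exposure. The test uses estimators of the outcome regression and the propensity. Its level is justified when the product of their errors is $o_P(n^{-1/2})$, and it then detects local alternatives of size $n^{-1/2}$. Westling cautioned that it may have little power against other shapes, such as narrow peaks, and that the rate condition depends on unknown features of the nuisance functions. Doss et al.\ (2024) proposed a kernel test, aimed at twice differentiable curves, for which the product need only be $o_P\{(n\sqrt h)^{-1/2}\}$ with bandwidth $h\asymp n^{-1/5}$. Hudson et al.\ (2023) developed a further class of tests.

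These results suggest that the admissible nuisance error depends on which curves one wishes to detect. Given a set of alternatives and a bound on the nuisance error, how many observations does the best test need? For estimation, the limits imposed by black-box nuisance estimators were studied by Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024). For testing, nuisance error does two kinds of harm. It can move an alternative to a curve that is harder to detect. It can also make a flat curve appear non-flat, so that a valid test must accept a whole ball of apparent curves. The second effect is the difficult one. When the radius of the ball exceeds $n^{-1/2}$, it contains many detectable curves, and a test can no longer reject merely because it has found a signal.

Testing with an enlarged null is known as tolerant testing. Existing rates concern alternatives defined by separation in a norm, possibly with a smoothness constraint; see Kania et al.\ (2025) and the work of Ingster reviewed there. In some problems tolerance has a polynomial cost (Valiant and Valiant, 2011; Canonne et al., 2022). More general alternatives have been studied for a simple Gaussian null. Examples are combinatorial classes (Addario-Berry et al., 2010) and quadratically convex orthosymmetric sets, including under contamination (Li and Neykov, 2023). Abdalla et al.\ (2026) gave a lower bound for general sets that is sharp under regularity conditions. To our knowledge, the cost of an enlarged null has not been determined for an arbitrary set of alternatives, even in Gaussian noise.

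\subsection{Contribution and organization of the article}

We show that, when nuisance error is measured in mean square over the exposure, the second kind of harm adds almost nothing to the first. We assume a bounded outcome, overlap, a known bound $r$ on the error, and alternatives of uniformly bounded variation. For every such set of alternatives $S$, we
\begin{enumerate}
\item construct a lower confidence bound for the size of the effect, which nearly reaches the largest perturbation under which $S$ remains detectable;
\item prove a minimax lower bound that matches the resulting test, up to a constant factor in $r$ and a subpolynomial factor in the sample size;
\item deduce that if a randomized experiment of size $m\ge2$ can detect every curve within distance $6r$ of $S$, then an observational study of size $m\exp\{C(\log m)^{2/3}\}$ can detect every curve in $S$.
\end{enumerate}
The last two statements require the outcome bound to be at least six times the bound on total variation.

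Section~\ref{sec:methods} defines the procedure, and Section~\ref{sec:theory} gives its properties. Section~\ref{sec:examples} contains examples and Section~\ref{sec:discussion} a discussion. All proofs are in the Supplementary Material.

\section{Proposed methodology}\label{sec:methods}

\subsection{Notation and null hypothesis of interest}

We observe $n$ independent copies of $(Y,A,W)\sim P$, with outcome $Y\in\R$, exposure $A\in\R$ and covariate vector $W$. Let $\nu$ be a known probability measure on $\R$, which may have atoms. We write $\pi_P(a\mid w)$ for the density of $A$ given $W=w$ with respect to $\nu$, $\mu_P(a,w)$ for $E_P[Y\mid A=a,W=w]$, and $Q_P$ for the distribution of $W$, which is unrestricted. The centered G-computed curve is
\[
\theta_P(a):=\int\mu_P(a,w)\,dQ_P(w)-\iint\mu_P\,dQ_P\,d\nu .
\]
Under the identification conditions in Westling (2022), this is the causal dose-response curve minus a constant. The null hypothesis is that $\theta_P=0$ in $L_2(\nu)$. Norms, distances and inner products of curves are those of $L_2(\nu)$.

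The analyst holds estimates $\hat\mu$ and $\hat\pi$ obtained from independent data, and we treat them as fixed. Their error is measured by
\[
r_P^2:=\int\left[\int\{\mu_P(a,w)-\hat\mu(a,w)\}^2dQ_P(w)\right]
\left[\int\left\{\frac{\pi_P(a\mid w)}{\hat\pi(a\mid w)}-1\right\}^2dQ_P(w)\right]d\nu(a).
\]
We use the following conditions.
\begin{description}
\item[(A1)] For a known constant $K$, we have $|Y|\le K$, $|\hat\mu|\le K$ and $K^{-1}\le\pi_P,\hat\pi\le K$.
\item[(A2)] $r_P\le r$ for a known $r\ge0$.
\item[(A3)] $S$ is a nonempty set of functions on $\R$ with $\nu$-mean zero and total variation at most one.
\end{description}
The number one in (A3) fixes the unit of the outcome. Both $S$ and $r$ may depend on $n$. Condition (A2) takes a root mean square over the exposure, whereas the condition of Westling (2022) takes a mean and that of Doss et al.\ (2024) takes suprema.

Define the enlarged set
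\[
S^r:=\Big\{\theta+e:\ \theta\in S,\ \textstyle\int e\,d\nu=0,\ \|e\|\le r\Big\}.
\]
Fix $\alpha\in(0,1/4]$. Tests may be randomized. Let $\nobs(S,r)$ be the least $n$ for which a test, using the data and $(\hat\mu,\hat\pi)$, has the following property. For all $(P,\hat\mu,\hat\pi)$ satisfying (A1)--(A2), it rejects with probability at most $\alpha$ if $\theta_P=0$, and with probability at least $1-\alpha$ if $\theta_P\in S$.

Our benchmark is a randomized experiment, in which $|Y|\le K$ and $A\sim\nu$ is independent of $W$. Let $\nrand(S,r)$ be the least $n$ for which a test in that model has level $\alpha$ and has power at least $1-\alpha$ whenever $\theta_P\in S^r$. In the benchmark the alternative is enlarged, but the null is not.

\subsection{Testing in terms of projections}

For a subset $T$ of a Hilbert space, define
\[
N(T):=\sup\left\{m\ge0:\iint e^{m\ip{f}{f'}}d\Pi(f)\,d\Pi(f')\le2\text{ for some }\Pi\right\},
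\]
where $\Pi$ ranges over finitely supported probability measures on $T$, and $N(\emptyset):=0$. By Jensen's inequality, a suitable $\Pi$ exists for every $m<N(T)$. This is the sample size below which the classical second moment method rules out detection (Ingster and Suslina, 2003).

Write $\pr_V$ for orthogonal projection onto a subspace $V$. With $m$ observations, an estimator of $\|\pr_Vf\|^2$ has deviations of order $c(V,\Delta)/m$ at $f=0$ and confidence $1-e^{-\Delta}$, where
\[
c(V,\Delta):=\{\Delta(\dim V+\Delta)\}^{1/2}.
\]
Scanning over a weighted list of subspaces is a classical device (Baraud et al., 2003). Our first step is to show that a suitable list always exists.

\begin{prop}\label{prop:cover}
Let $M\ge2$, let $E$ be a Euclidean space of dimension at most $M$, and let $T\subset E$ satisfy $N(T)<m$ and $m\|f\|^2\le M$ for all $f\in T$. Put $\eta:=m^{-1}\exp\{-C_0(\log M)^{2/3}\}$, where $C_0$ is a universal constant. There is a finite list of subspaces $V_l\subset E$ and weights $\Delta_l\ge1$ with $\sum_le^{-\Delta_l}\le1$, such that every $f\in T$ satisfies $\|\pr_{V_l}f\|^2\ge\eta\,c(V_l,\Delta_l)$ for some $l$.
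\end{prop}

A scan over this list is not a valid test in our problem. The projection that it finds may be far smaller than $r$, and so may be due entirely to nuisance error. We therefore combine subspaces. For a subset $I$ of the list, let $V_I:=\sum_{l\in I}V_l$, $\pr_I:=\pr_{V_I}$ and $c(I):=\sum_{l\in I}c(V_l,\Delta_l)$.

\begin{prop}\label{prop:peel}
In the setting of Proposition~\ref{prop:cover}, for every $f\in E$ there is a set $I$, possibly empty, such that
\[
\|\pr_If\|\ge\dist(f,E\setminus T)\qquad\text{and}\qquad\|\pr_If\|^2\ge\eta\,c(I).
\]
\end{prop}

The first inequality makes the projection too large to be explained by nuisance error when $f$ lies deep inside $T$. The second allows the projection to be estimated with small relative error. A direct union bound does not show this, because $V_I$ may take a large dimension from some summands and a large weight from others. Lemma~\ref{lem:conc} removes the difficulty by orthogonalizing the summands in a particular order.

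\subsection{Estimating the projections}\label{sec:steps}

Choose $\varepsilon\in(0,1/2]$, $R\ge0$ and $m\ge2$ with $N(S^R)<m$, and put $\delta:=(6m)^{-1/2}$. Our statistic is constructed as follows.
\begin{description}
\item[Step 1:] Partition $\R$ into intervals $B_j$ as in Lemma~\ref{lem:bins}, with $k=48m$. Put $e_j:=I_{B_j}/\nu(B_j)^{1/2}$, and let $E$ consist of the linear combinations of the $e_j$ with $\nu$-mean zero.
\item[Step 2:] Apply Proposition~\ref{prop:cover} to $T:=E\cap S^{R+\delta}$, with $5m$ in place of $m$ and $M=48m$. This gives a list and a number $\eta$.
\item[Step 3:] Form three disjoint folds of size $n_0:=\lfloor n/3\rfloor$. Draw independent Poisson variables $N_1,N_2$ with mean $n_0/2$. If either exceeds $n_0$, set $R_n:=0$ and stop.
\item[Step 4:] For $v=1,2$, let $\mathcal V_v$ be the first $N_v$ indices of fold $v$, and let $\mathcal V_3$ be the third fold. Define the step function $\hat f_v$ by
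\[
\ip{\hat f_v}{e_j}:=\frac2{n_0}\sum_{i\in\mathcal V_v}e_j(A_i)\frac{Y_i-\hat\mu(A_i,W_i)}{\hat\pi(A_i\mid W_i)}
+\frac1{n_0}\sum_{i\in\mathcal V_3}\ip{\hat\mu(\cdot,W_i)}{e_j}.
\]
\item[Step 5:] With the maximum taken over all subsets of the list, including the empty one, set
\[
R_n:=\left[\max_I\frac{\ip{\pr_I\hat f_1}{\pr_I\hat f_2}-\varepsilon\eta\,c(I)/4}{1+\varepsilon/4}\right]^{1/2}-\frac\delta8 .
\]
\end{description}
The coordinates in Step 4 are rescaled increments of a doubly robust estimator of the primitive of the curve, as in Westling (2022). The Poisson sample sizes make the residual terms independent across intervals.

\section{Finite-sample properties of the proposed procedure}\label{sec:theory}

\subsection{Validity and power}

Our first result bounds $R_n$ from both sides. It holds under the null and the alternative, and places no restriction on $r_P$.

\begin{thm}[Lower confidence bound for the effect size]\label{thm:upper}
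Suppose that (A3) holds, that $m\ge2$ and that $N(S^R)<m$. There is a constant $C$, depending only on $(K,\alpha,\varepsilon)$, such that the following holds when $n\ge m\exp\{C(\log m)^{2/3}\}$. For all $(P,\hat\mu,\hat\pi)$ satisfying (A1), with probability at least $1-\alpha$,
\[
(1-\varepsilon)\{R-\dist(\theta_P,S)-r_P\}\;<\;R_n\;\le\;\|\theta_P\|+r_P .
\]
\end{thm}

Under (A2), $R_n-r$ is therefore a lower confidence bound for $\|\theta_P\|$, and we reject the null when $R_n>r$. This test has power at least $1-\alpha$ on $S$ as soon as $(1-\varepsilon)(R-r)\ge r$. The statistic does not otherwise use $r$, so it can also be reported as the amount of nuisance error needed to explain away the effect.

\subsection{A minimax lower bound}

The next result shows that the set of alternatives has to be enlarged by an amount of order $r$.

\begin{thm}[Necessary sample size]\label{thm:lower}
If (A3) holds and $K\ge6$, then for every $r\ge0$ both $\nobs(S,r)$ and $\nrand(S,r)$ are at least $N(S^{r/2})$.
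\end{thm}

\subsection{Equivalence with a randomized experiment}

Together, these theorems give our main result. Write $\Phi(x):=(x+2)\exp[C\{\log(x+2)\}^{2/3}]$, so that $\Phi(x)=x^{1+o(1)}$ as $x\to\infty$.

\begin{thm}[Cost of nuisance error]\label{thm:main}
Let $K\ge6$. There is a constant $C$, depending only on $(K,\alpha)$, such that for every $\nu$, every $S$ satisfying (A3) and every $r\ge0$,
\[
N(S^{r/2})\le\nobs(S,r)\le\Phi\{N(S^{3r})\},
\]
and the same bounds hold for $\nrand(S,r)$. In particular,
\[
\nobs(S,r)\le\Phi\{\nrand(S,6r)\}\qquad\text{and}\qquad\nrand(S,r)\le\Phi\{\nobs(S,6r)\}.
\]
\end{thm}

Up to the stated factors, the rate condition needed for testing is thus determined by the alternatives. The product of the nuisance errors must be smaller than the least perturbation that would hide $S$ from a randomized experiment.

\section{Examples}\label{sec:examples}

\subsection{Classes for which the cost is additive}

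Let $(\phi_j)$ be an orthonormal sequence of mean-zero functions. A set $\mathcal C$ in its closed span is \emph{solid} if $\sum_j\theta_j\phi_j\in\mathcal C$ and $|\theta_j'|\le|\theta_j|$ for all $j$ imply that $\sum_j\theta'_j\phi_j\in\mathcal C$. Ellipsoids and Besov bodies are solid. So are their intersections with arbitrary unions of coordinate subspaces, which describe structured sparsity. Write $\mathcal C_\rho:=\{\theta\in\mathcal C:\|\theta\|>\rho\}$.

\begin{cor}\label{cor:solid}
If $K\ge6$ and $\mathcal C$ is solid and satisfies (A3), then for all $\rho,r\ge0$,
\[
\nobs(\mathcal C_{\rho+3r},r)\le\Phi\{\nrand(\mathcal C_\rho,0)\}.
\]
\end{cor}

For every such class, the nuisance error need only be a constant factor smaller than the effect to be detected, however large that is relative to $n^{-1/2}$.

\subsection{A class for which it is not}

In general, an error much smaller than the effect can change the exponent of the sample size. Let $\nu$ be uniform on $[0,1]$, and let $\phi_j(a)=\sqrt2\cos(\pi ja)$, extended as a constant beyond each endpoint. For an integer $k\geq1$, put $\rho=1/(10k)$ and $t=\rho k^{-1/8}$, and let $S$ consist of the curves
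\[
t\phi_{k+1}+\rho k^{-1/2}\sum_{j=1}^k\pm\phi_j .
\]
Their derivatives have norm at most one, so (A3) holds.

Any distribution on $S^{t/2}$ has a mean of norm at least $t/2$, so Jensen's inequality gives $N(S^{t/2})\le3/t^2$. On the other hand, $S^t$ contains the curves with the first term removed. Under uniform signs, their second moment at $m=\sqrt k/\rho^2$ is $\cosh(k^{-1/2})^k\le2$. By Theorem~\ref{thm:main}, $\nobs(S,r)\le k^{9/4+o(1)}$ for $r\le t/6$, whereas $\nobs(S,r)\ge100k^{5/2}$ for $r\ge2t$. The change occurs when $r$ is only about $k^{-1/8}$ times the size of the effect.

\section{Discussion}\label{sec:discussion}

We have reduced testing of the causal null with imperfect nuisance estimators to signal detection in a randomized experiment. The test also gives a sensitivity analysis. If unmeasured confounding moves the curve by at most $r'$ in $L_2(\nu)$, then $R_n-r-r'$ is a lower confidence bound for the norm of the centered causal curve.

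The argument is not special to causal inference. Propositions~\ref{prop:cover} and~\ref{prop:peel} and Lemma~\ref{lem:conc} apply directly to the mean $f$ of a Gaussian sample with identity covariance. They yield a lower confidence bound for $\|f\|$ that is at least $(1-\varepsilon)\dist(f,E\setminus T)$, and hence a tolerant test against an arbitrary bounded set.

Several limitations remain. We do not know whether the subpolynomial factor can be removed, and our bounds leave a gap between $r/2$ and $3r$. The list of subspaces can be exponentially long and the constants are large, so we do not propose the test for routine use. The lower bound concerns analysts who know only (A1)--(A2). Smoothness of the nuisance functions can permit higher-order corrections (Bonvini and Kennedy, 2022). Finally, the proof relies on the Euclidean geometry of (A2). In view of the known cost of tolerance in $\ell_1$, we do not expect the equivalence to hold when only the mean of the product of errors is controlled.

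\clearpage
\begin{center}\Large\textsc{Supplementary Material}\end{center}

\section*{Proof of Theorems}

For matrices and tensors, $\|\cdot\|$ is the Hilbert--Schmidt norm. We write $\preceq$ for the positive semidefinite order. The constant $C$ may change from line to line, and is universal unless we say otherwise.

We begin with four lemmas that lead to Proposition~\ref{prop:cover}. The first is a form of the extremal property of the matrix geometric mean (Ando, 1979).

\begin{lemma}\label{lem:cs}
Let $U_j,U_j'$ be finitely many symmetric matrices, and let $H,H'\succeq0$. If $\sum_jU_j^2\preceq H^2$ and $\sum_jU_j'^2\preceq H'^2$, then $\sum_j\tr(U_jU_j')\le\tr(HH')$.
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:cs}]
By continuity we may take $H$ and $H'$ invertible. Put $X=\sum_jU_j\otimes U_j'$, $F=H\otimes I$ and $F'=I\otimes H'$. The Cauchy--Schwarz inequality gives $|\ip x{Xy}|\le\|Fx\|\|F'y\|$, so $F^{-1}XF'^{-1}$ is a contraction. Since $F$ and $F'$ commute, this matrix is similar to the symmetric matrix $(FF')^{-1/2}X(FF')^{-1/2}$. Hence $X\preceq H\otimes H'$. Evaluate both quadratic forms at $\sum_iu_i\otimes u_i$, where $(u_i)$ is the standard basis.
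\end{proof}

In the next three lemmas, $\xi$ is a finitely supported random vector in $\R^d$, and $Z,Z',Z''$ are standard Gaussian vectors. All four are independent. For a vector- or tensor-valued function $F(\xi,z)$, put $\nn F^2:=\E\|F(\xi,Z)\|^2$, and let $F_{[i]}$ be its Hermite component of degree $i$ in $z$. We suppress the argument $\xi$, and use $\nn{\cdot}$ also for functions of $(Z,Z')$. We use three standard facts, with $Z_c:=cZ+\sqrt{1-c^2}Z'$:
\[
\nn{(\nabla F)_{[i-1]}}^2=i\nn{F_{[i]}}^2,\quad
\E[F(Z_c)\mid\xi,Z]=\sum_ic^iF_{[i]}(Z),\quad
\E\ip{F(Z)}{F(Z_c)}=\sum_ic^i\nn{F_{[i]}}^2 .
\]

\begin{lemma}\label{lem:degree}
Let $H(z)\succeq0$ be smooth and bounded with bounded derivatives, and suppose that $\partial_jH_{ab}$ is symmetric in $(j,a,b)$. Put $h_i:=\nn{H_{[i]}}^2$ and $\Lambda:=10^8$. There is no $p\ge1$ such that $h_p>0$ and $h_i\le\Lambda^{-|i-p|}h_p$ for all $i$.
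\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:degree}]
Suppose that there is such a $p$, and normalize $h_p=1$. Let $U=(U_j)_j$, where $U_j=\partial_jH$. Summing geometric series gives
\[
p\le\nn U^2\le2p,\qquad\nn{U_{[p-1]}}^2=p,\qquad\nn{U-U_{[p-1]}}^2\le4p/\Lambda,\qquad\sum_ii^2h_i\le2p^2 .
\]

We first split the space into directions in which $H$ is large or small relative to $U$. Put $\gamma=10^5p$ and $F=\gamma H^2+\sum_jU_j^2$. Using generalized inverses, define
\[
G:=F^{-1/2}\big(\gamma F^{1/2}H^2F^{1/2}\big)^{1/2}F^{-1/2}.
\]
Similar contractions are used in quantum information theory (Datta and Renner, 2009; Regula et al., 2025). Because $\gamma H^2\preceq F$ and the square root is operator monotone, $0\preceq G\preceq I$. Also $GFG=\gamma H^2$. Put $\tilde U_j:=GU_jG$ and $B:=(I-G)^{1/2}$. Then $\|\tilde U\|\le\|U\|$, and
\begin{gather}
\sum_j\tilde U_j^2\preceq G\Big(\sum_jU_j^2\Big)G\preceq\gamma H^2,\label{eq:dom}\\
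\gamma\|BHB\|^2\le\gamma\tr\{(I-G)H^2\}\le\tr\{(I-G^2)F\}=\|U\|^2.\label{eq:small}
\end{gather}

Among any three coins, two agree. Hence $\sum_{a<b}\{g_ag_b+(1-g_a)(1-g_b)\}\ge1$ for $g_1,g_2,g_3\in[0,1]$. Write the tensor $U$ in an eigenbasis of $G$, and apply this inequality to the three eigenvalues attached to each entry. Since $U$ is symmetric in its three indices, we obtain
\begin{equation}\label{eq:parity}
\|U\|^2\le3\ip U{\tilde U}+3\sum_j\|BU_jB\|^2 .
\end{equation}
We show that both terms on the right have small expectation.

For the last term, let $H^\varphi:=H(Z\cos\varphi+Z'\sin\varphi)$. Its derivative at $\varphi=0$ is $\dot H:=\sum_jZ_j'U_j$. Since $\E\ip{H^\varphi}{H^{\varphi'}}=\sum_ih_i\cos^i(\varphi-\varphi')$, its second derivative has squared norm $\sum_i(3i^2-2i)h_i\le6p^2$ at every $\varphi$. Therefore
\[
\nn{H^{\pm\varphi}-H\mp\varphi\dot H}\le\sqrt6\,p\varphi^2/2 .
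\]
The matrices $BH^{\pm\varphi}B$, with $B=B(Z)$, are positive semidefinite, so the norm of their difference is at most the norm of their sum. It follows that
\[
\varphi\nn{B\dot HB}\le\nn{BHB}+\sqrt6\,p\varphi^2 .
\]
By \eqref{eq:small}, $\nn{BHB}^2\le2\cdot10^{-5}$. Taking $\varphi=1/(20\sqrt p)$ gives $\E\sum_j\|BU_jB\|^2=\nn{B\dot HB}^2\le p/16$. By \eqref{eq:parity}, $\E\ip U{\tilde U}\ge p/4$.

For the other term, take $c=2/\Lambda$. By \eqref{eq:dom} and Lemma~\ref{lem:cs},
\[
c^{p-1}\nn{\tilde U_{[p-1]}}^2\le\E\ip{\tilde U(Z)}{\tilde U(Z_c)}\le\gamma\,\E\ip{H(Z)}{H(Z_c)}=\gamma\sum_ic^ih_i\le3\gamma c^p .
\]
Thus $\nn{\tilde U_{[p-1]}}^2\le0.006p$, and
\[
\E\ip U{\tilde U}\le\nn{U_{[p-1]}}\,\nn{\tilde U_{[p-1]}}+\nn{U-U_{[p-1]}}\,\nn{\tilde U}\le p\sqrt{0.006}+p\sqrt{8/\Lambda}<p/4 .
\]
This is a contradiction.
\end{proof}

The next lemma says that a convex function whose gradient is stable under noise has a substantial linear or quadratic part. It resembles the theorem of Benjamini et al.\ (1999) on monotone Boolean functions. See De et al.\ (2022) for other analogies between monotonicity and convexity.

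\begin{lemma}\label{lem:convex}
Let $\psi$ be smooth and convex, with bounded derivatives of every positive order. Put $w_i:=\nn{F_{[i]}}^2$ for $F(z)=\nabla\psi(\xi+z)$, and let $w:=\sum_iw_i>0$. If $\Gamma\ge1$ and $\sum_i4^{-i}w_i\ge w/\Gamma$, then
\[
w_0+w_1\ge w\exp\{-C(1+\log\Gamma)^2\}.
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:convex}]
Put $\lambda=\log(2\Lambda)$ and $\tau_j=\log2+2\lambda j$. Let $p_j$ maximize $w_ie^{-i\tau_j}$ over $i$. The sequence $p_j$ is non-increasing. The hypothesis gives $2^{-p_0}w_{p_0}\ge w/(2\Gamma)$, and so $p_0\le\log_2(2\Gamma)$.

Suppose that $p_j=p_{j+1}=p+1$ with $p\ge1$, and put $\tau=\tau_j+\lambda$. Then
\[
w_{i+1}e^{-i\tau}\le(2\Lambda)^{-|i-p|}w_{p+1}e^{-p\tau}\quad\text{for all }i\ge0 .
\]
Let $H(Z):=\E[\nabla^2\psi(\xi+Z_c)\mid\xi,Z]$ with $c=e^{-\tau/2}$. This matrix is positive semidefinite, its derivative is a symmetric tensor, and its weights are $h_i=(i+1)w_{i+1}e^{-i\tau}$. Since $(i+1)/(p+1)\le2^{|i-p|}$, this contradicts Lemma~\ref{lem:degree}.

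Hence $p_j$ decreases strictly until it is at most one, which has happened by $j=p_0$. At that index,
\[
w_0+w_1\ge\max_iw_ie^{-i\tau_j}\ge2^{-p_0}w_{p_0}e^{-2\lambda p_0^2}\ge\frac w{2\Gamma}e^{-2\lambda p_0^2}.\qedhere
\]
\end{proof}

Let $D(s)$ be the Kullback--Leibler divergence of the law of $\sqrt s\xi+Z$ from that of $Z$. We use the variational inequality $\mathrm{KL}(P_1\|P_0)\ge P_1g-\log P_0e^g$.

\begin{lemma}\label{lem:one}
Suppose that $\|\xi\|\le\rho$, $\rho\ge2$, $d\le\rho^2$ and $D(1)\ge\log2$. Put $L=\exp\{C(\log\rho)^{2/3}\}$ with $C$ sufficiently large. Then there are a subspace $V$ and a number $\Delta\ge1$ such that
\[
\Pr\{L\|\pr_V\xi\|^2\ge c(V,\Delta)\}\ge e^{-\Delta}.
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:one}]
We suppose that the conclusion fails for a given $L$, and bound $L$ from above.

\emph{Step 1: quadratic forms.} Let $0<a\le1$. For every $V$ and $\Delta\ge1$, with probability at least $1-e^{-\Delta}$,
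\[
aL\|\pr_V\xi\|^2\le a\,c(V,\Delta)\le\tfrac12a^2\dim V+\tfrac32\Delta .
\]
Integrating the tail gives $\log\E\exp(aL\|\pr_V\xi\|^2/3)\le\log(2\sqrt e)+a^2\dim V/6$.

Let $J=\lceil\log_2\sqrt d\rceil$. Any matrix $0\preceq B\preceq I$ satisfies $B\preceq\sum_{j=0}^J2^{-j}\pr_{V_j}$, where $V_j$ is its spectral subspace for $(2^{-j-1},2^{-j}]$ when $j<J$, and $V_J=\R^d$. Moreover $\sum_j4^{-j}\dim V_j\le4\|B\|^2+1$. H\"older's inequality now gives, with $\kappa_0=L/\{3(J+1)\}$,
\begin{equation}\label{eq:hw}
\log\E\exp(\kappa_0\,\xi^TB\xi)\le2+\|B\|^2\qquad\text{for all }0\preceq B\preceq I.
\end{equation}

\emph{Step 2: a scale of slow growth.} Let $q(s):=\E\|\E[\xi\mid\sqrt s\xi+Z]\|^2$, which is non-decreasing and at most $\rho^2$. The identity of Guo et al.\ (2005) between mutual information and minimum mean squared error is equivalent to $D(s)=\frac12\int_0^sq$. Hence $q(1)\ge1$.

Put $\ell=\lceil(\log\rho^2)^{2/3}\rceil$ and $\Gamma=\rho^{2/\ell}$, so that $\log\Gamma\le(\log\rho^2)^{1/3}$. Some $s\in\{1,4,\dots,4^{\ell-1}\}$ satisfies $q(4s)\le\Gamma q(s)$. Fix it, put $\zeta=\sqrt s\xi$ and $\kappa=\kappa_0/s$, and let $\Pi$ be the law of $\zeta$. We may assume that $\kappa\ge4$, since otherwise $L\le12(J+1)4^\ell$. Define the convex function
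\[
\psi(x):=\log\int\exp\{\ip ux-\|u\|^2/2\}\,d\Pi(u).
\]
Then $\nabla\psi(\zeta+Z)=\E[\zeta\mid\zeta+Z]$. Let $w_i$ and $w$ be as in Lemma~\ref{lem:convex}, with $\zeta$ in place of $\xi$. Thus $w=sq(s)\ge1$ and $D(4s)\le2\Gamma w$.

The vector $\bar F:=\E[\nabla\psi(\zeta+Z_{1/2})\mid\zeta,Z]$ is a function of $2\zeta+Z$, and $\E\ip{\bar F}\zeta=w$. By the Cauchy--Schwarz inequality, $w^2\le\nn{\bar F}^2sq(4s)$. Therefore $\sum_i4^{-i}w_i=\nn{\bar F}^2\ge w/\Gamma$, and Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:wlow}
w_0+w_1\ge w\exp\{-C(1+\log\Gamma)^2\}.
\end{equation}

\emph{Step 3: an upper bound on $w_0+w_1$.} Fix a vector $v$ and a matrix $B\succeq0$. Let $B_0$ be $B$ with its eigenvalues truncated at one. Then $(I+2B)^2\preceq I+4B_0+8B^2$. Put $y=2v+\sqrt8BZ''$. Convexity of $\psi$, followed by Jensen's inequality over $(Z,Z')$ for the logarithm, gives
\begin{align*}
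\E\psi\{2v+(I+2B)Z\}&\le\E\psi(y+Z+2B_0^{1/2}Z')\le\E\log\int e^{\ip uy+2u^TB_0u}d\Pi(u)\\
&\le\tfrac12\E\log\int e^{2\ip uy}d\Pi(u)+\tfrac12\log\int e^{4u^TB_0u}d\Pi(u).
\end{align*}
Since $2\ip uy\le\kappa\ip u{y/\|y\|}^2+\|y\|^2/\kappa$, \eqref{eq:hw} bounds the first logarithm by $3+\|y\|^2/\kappa$. Applied to $4B_0/\kappa$, it bounds the second by $2+4\|B\|^2/\kappa$. Hence
\begin{equation}\label{eq:pert}
\E\psi\{2v+(I+2B)Z\}\le\tfrac52+6(\|v\|^2+\|B\|^2)/\kappa .
\end{equation}

Now take
\[
v=\frac\kappa6\E[\nabla\psi(\zeta+Z)\mid\zeta],\qquad B=\frac\kappa6\E[\nabla^2\psi(\zeta+Z)\mid\zeta],
\]
so that $\E(\|v\|^2+\|B\|^2)=\kappa^2(w_0+w_1)/36$. The tangent inequality for $\psi$, Gaussian integration by parts and $\E\psi(\zeta+Z)=D(s)\ge0$ give
\[
\frac\kappa6(w_0+w_1)\le\E\psi(\zeta+Z+v+BZ)\le\tfrac12\E\psi(2\zeta+Z)+\tfrac12\E\psi\{2v+(I+2B)Z\}.
\]
As $\E e^{\psi(Z)}=1$, the variational inequality gives $\E\psi(2\zeta+Z)\le D(4s)$. Applying \eqref{eq:pert} conditionally on $\zeta$ and rearranging, we find
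\[
\kappa(w_0+w_1)\le6D(4s)+15\le27\Gamma w .
\]
With \eqref{eq:wlow}, this yields
\[
L=3(J+1)s\kappa\le81(J+1)4^\ell\,\Gamma\exp\{C(1+\log\Gamma)^2\}.
\]
The right side is at most $\exp\{C'(\log\rho)^{2/3}\}$ for a universal $C'$, which proves the lemma.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:cover}]
Put $T':=\sqrt{2m}\,T$ and $\rho=\sqrt{2M}$, and identify $E$ with $\R^d$. We first show that $D(1)\ge\log2$ for every finitely supported $\xi$ in $T'$. Let $\Pi$ minimize $\iint e^{\ip u{u'}/2}d\Pi\,d\Pi$ over distributions on the support of $\xi$. The minimum $\mathcal E$ exceeds two because $N(T)<m$. Define the entire function
\[
g(x):=\int e^{u^Tx/2}\,d\Pi(u),\qquad x\in\mathbb C^d .
\]
The first-order condition for $\Pi$ gives $g(\xi)\ge\mathcal E$, and a Gaussian integral gives $\E|g(Z+\mathrm iZ')|^2=\mathcal E$. The law of $Z+\mathrm iZ'$ is invariant under multiplication by $e^{\mathrm it}$, and $\log|g|$ is subharmonic on complex lines. Hence $\E\log|g(\xi+Z+\mathrm iZ')|^2\ge2\log\mathcal E$. The variational inequality, applied to the laws of $(\xi+Z,Z')$ and $(Z,Z')$, gives $D(1)\ge\log\mathcal E>\log2$.

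Let $L$ be as in Lemma~\ref{lem:one}. Choose a $(2\sqrt L)^{-1}$-net of $T'$, contained in $T'$, with $n_*\le(1+4\rho\sqrt L)^M$ points. We cover it greedily, as in Chv\'atal (1979). Apply Lemma~\ref{lem:one} to the uniform distribution on the points that remain, record the resulting pair $(V,\Delta)$, and delete the points $u$ with $L\|\pr_Vu\|^2\ge c(V,\Delta)$. Each step deletes at least a fraction $e^{-\Delta}$ of the remaining points. The process therefore ends, and
\[
\sum_le^{-\Delta_l}\le1+\tfrac12+\dots+\tfrac1{n_*}\le1+\log n_* .
\]
Since $c(V_l,\Delta_l)\ge1$, every $u\in T'$ satisfies $4L\|\pr_{V_l}u\|^2\ge c(V_l,\Delta_l)$ for some $l$.

Finally, add $\log(1+\log n_*)$ to every weight. This makes $\sum_le^{-\Delta_l}\le1$, and multiplies each $c(V_l,\Delta_l)$ by at most $C\log M$. The claim follows for $C_0$ large enough.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:peel}]
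Start with $I=\emptyset$. While $f-\pr_If\in T$, choose $l$ with $\|\pr_{V_l}(f-\pr_If)\|^2\ge\eta\,c(V_l,\Delta_l)$ and add it to $I$. The index $l$ is new, because $f-\pr_If$ is orthogonal to $V_I$. Moreover,
\[
\|\pr_{I\cup\{l\}}f\|^2=\|\pr_If\|^2+\|\pr_{I\cup\{l\}}(f-\pr_If)\|^2\ge\|\pr_If\|^2+\eta\,c(V_l,\Delta_l).
\]
Thus $\|\pr_If\|^2\ge\eta\,c(I)$ throughout. The list is finite, so the process stops. At that point $f-\pr_If\notin T$, which gives the first inequality.
\end{proof}

Before proving Theorem~\ref{thm:upper}, we need three further lemmas.

\begin{lemma}\label{lem:bins}
For every real $k\ge2$, there is a partition of $\R$ into intervals of $\nu$-mass at least $1/k$ with the following property. If $\bar\theta$ is obtained by averaging $\theta$ over each interval, then $\|\theta-\bar\theta\|^2\le2/k$ whenever $\theta$ has total variation at most one.
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:bins}]
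Put $a_0=-\infty$. While $\nu(a_{j-1},\infty)>1/k$, let $a_j$ be the least $a$ with $\nu(a_{j-1},a]\ge1/k$. Use the intervals $(a_{j-1},a_j]$, and join the remaining half-line to the last one. Each interval has mass at most $2/k$ outside its point $a_j$. Replacing $\theta$ by $\theta(a_j)$ on each interval therefore has squared error at most $2/k$ times the sum of the squared oscillations. That sum is at most one, and averaging does no worse.
\end{proof}

\begin{lemma}\label{lem:energy}
Applying a fixed orthogonal projection to $f$ and $f'$ does not increase $\iint e^{m\ip f{f'}}d\Pi\,d\Pi$. Also, if $N(S^R)<m$ and $\delta=(6m)^{-1/2}$, then $N(S^{R+\delta})\le4m$.
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:energy}]
If two kernels on a finite set satisfy $0\preceq k_1\preceq k_2$, the Schur product theorem gives $\iint e^{k_1}d\Pi\,d\Pi\le\iint e^{k_2}d\Pi\,d\Pi$. This proves the first claim.

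For the second, suppose that a finitely supported $g$ in $S^{R+\delta}$ and an independent copy $g'$ satisfy $\E e^{4m\ip g{g'}}\le2$. Choose $u$, as a function of $g$, with $\|u\|\le\delta$ and $f=g+u\in S^R$. As kernels, $\ip f{f'}\preceq2\ip g{g'}+2\ip u{u'}$. Hence $\E e^{m\ip f{f'}}\le e^{1/3}\sqrt2<2$, which contradicts $N(S^R)<m$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $(V_l,\Delta_l)$ be a finite list of subspaces of $\R^d$ with $\Delta_l\ge1$ and $\sum_le^{-\Delta_l}\le1$. Let $X_v=g+\zeta_v$ for $v=1,2$, where $g$ is fixed and the $2d$ coordinates of $(\zeta_1,\zeta_2)$ are independent, centered and sub-Gaussian with parameter $t$. There is a constant $C=C(\alpha,\varepsilon)$ such that, if $Ct^2\log^2(2d)\le\eta$, then with probability at least $1-\alpha/2$,
\[
\big|\ip{\pr_IX_1}{\pr_IX_2}-\|\pr_Ig\|^2\big|\le\frac\varepsilon4\big\{\|\pr_Ig\|^2+\eta\,c(I)\big\}\qquad\text{for all }I .
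\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:conc}]
For a subspace $V$, put
\[
\mathrm{err}(V):=\ip{\pr_VX_1}{\pr_VX_2}-\|\pr_Vg\|^2=\ip{\pr_Vg}{\zeta_1+\zeta_2}+\zeta_1^T\pr_V\zeta_2 .
\]
This is additive over orthogonal subspaces. Hoeffding's inequality and the Hanson--Wright inequality (Rudelson and Vershynin, 2013) show that, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:onesub}
|\mathrm{err}(V)|\le C\{t\|\pr_Vg\|\sqrt x+t^2c(V,x)\}.
\end{equation}

Write $c_l=c(V_l,\Delta_l)$, and call $\lfloor\log_2(c_l/\Delta_l)\rfloor$ the \emph{level} of $l$. Levels are non-negative, and there are $J\le1+\log_2\sqrt{1+d}$ possible values. If $l$ has level $j$, then
\begin{equation}\label{eq:level}
\Delta_l\le2^{-j}c_l,\qquad\dim V_l\le c_l^2/\Delta_l\le2^{j+1}c_l .
\end{equation}
For nonempty $I$, let $I'$ be $I$ without its elements of lowest level, and let $U(I)$ be the orthogonal complement of $V_{I'}$ in $V_I$. Put $\Delta(I):=\sum_{l\in I}\Delta_l$. We have $\sum_Ie^{-\Delta(I)}\le\prod_l(1+e^{-\Delta_l})\le e$. So, with probability at least $1-\alpha/2$, \eqref{eq:onesub} holds for every $V=U(I)$ with $x=\Delta(I)+\log(8e/\alpha)\le C_\alpha\Delta(I)$.

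Fix $I$. For each level $j$ that occurs in $I$, let $I_j$ be the set of elements of level at least $j$. Then $V_I$ is the orthogonal sum of the spaces $U(I_j)$. By \eqref{eq:level},
\[
\Delta(I_j)\le2^{-j}c(I),\qquad\dim U(I_j)\le2^{j+1}c(I),
\]
because only elements of level exactly $j$ contribute to the dimension. Thus $c\{U(I_j),\Delta(I_j)\}\le\sqrt3\,c(I)$. Summing over levels gives
\[
|\mathrm{err}(V_I)|\le C_\alpha J\big\{t\|\pr_Ig\|\sqrt{c(I)}+t^2c(I)\big\}\le\frac\varepsilon4\|\pr_Ig\|^2+C_{\alpha,\varepsilon}J^2t^2c(I),
\]
which proves the claim.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:upper}]
Constants in this proof may depend on $(K,\alpha,\varepsilon)$. By Lemma~\ref{lem:energy}, $N(S^{R+\delta})\le4m$, so $N(T)<5m$ and $0\notin S^{R+\delta}$. Elements of $S$ are bounded by one. Hence $R+\delta<1$, and $\|f\|\le2$ on $T$. Step 2 of the procedure is therefore well defined.

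For the analysis, extend the first two folds to infinite independent sequences and ignore the stopping rule in Step 3. By Chebyshev's inequality, this changes $R_n$ with probability at most $4/n_0\le\alpha/4$. Put
\[
b(a):=\int\{\mu_P(a,w)-\hat\mu(a,w)\}\left\{\frac{\pi_P(a\mid w)}{\hat\pi(a\mid w)}-1\right\}dQ_P(w).
\]
Then $\|b\|\le r_P$, and iterated expectation gives $\pr_E\,\E\hat f_v=\pr_E(\theta_P+b)$.

Write $\hat f_v=\E\hat f_v+u_1+\zeta_v$, where $u_1$ and $\zeta_v$ are the centered contributions of folds $3$ and $v$. Bessel's inequality gives $\E\|u_1\|^2\le K^2/n_0$, so $\|u_1\|\le Cn^{-1/2}$ with probability at least $1-\alpha/8$.

The coordinates $\zeta_{vj}$ are independent centered compound Poisson variables, with variance at most $C/n$ and jumps at most $C\sqrt k/n$, where $k=48m$. Put $t=C_1(\log m/n)^{1/2}$. The assumption on $n$ gives $t\sqrt k\le1$. For $C_1$ large, Bernstein's inequality then gives $\Pr(|\zeta_{vj}|>t)\le\alpha/(16k)$. With probability at least $1-\alpha/8$, clipping all coordinates to $[-t,t]$ changes nothing. By the Cauchy--Schwarz inequality, the common mean $u_2$ of the two clipped vectors satisfies
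\[
\|u_2\|^2\le\sum_j\E\zeta_{1j}^2\,\Pr(|\zeta_{1j}|>t)\le C/n .
\]

Put $g:=\E\hat f_1+u_1+u_2$ and $f:=\pr_Eg$. Conditionally on the third fold, apply Lemma~\ref{lem:conc} to $g$ and the centered clipped vectors. Its hypothesis holds because $C\log^3m/n\le\eta$ under the assumption on $n$. That assumption also gives $\|u_1+u_2\|\le\delta/8$. All these events hold together with probability at least $1-\alpha$, and we work on their intersection. Note that $\pr_Ig=\pr_If$ for every $I$.

By Lemma~\ref{lem:conc}, every term in the maximum in Step 5 is at most $\|f\|^2$. Hence
\[
R_n\le\|f\|-\delta/8\le\|\theta_P\|+r_P .
\]
For the set $I$ of Proposition~\ref{prop:peel}, the corresponding term is at least
\[
\frac{1-3\varepsilon/4}{1+\varepsilon/4}\|\pr_If\|^2\ge(1-\varepsilon)^2\dist(f,E\setminus T)^2 .
\]
Lemma~\ref{lem:bins} gives $\|\theta-\pr_E\theta\|\le\delta/2$ for $\theta\in S$, so $\dist(f,S)\le\dist(\theta_P,S)+r_P+5\delta/8$. Every point of $E\setminus T$ is at distance at least $R+\delta$ from $S$. Therefore
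\[
R_n\ge(1-\varepsilon)\{R-\dist(\theta_P,S)-r_P+3\delta/8\}-\delta/8 .
\]
Since $\varepsilon\le1/2$, this gives the strict lower bound.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:lower}]
Since $0\in S^1$, we have $N(S^{r/2})=N(S^R)$ for $R=\min(r/2,1)$. Let $n<N(S^R)$, and take a finitely supported $\Pi$ on $S^R$ with $\iint e^{n\ip f{f'}}d\Pi\,d\Pi\le2$. For each $f$ in its support, choose $\theta\in S$ with $\|f-\theta\|\le R$.

If $R>0$, let $\bar f$ be the average of $f$ over the intervals of Lemma~\ref{lem:bins} with $k=2/R^2$. If $R=0$, let $\bar f=\theta$. Put $b:=\bar f-\theta$, which has mean zero. For $R>0$, the two terms in $b=(\bar f-\bar\theta)+(\bar\theta-\theta)$ are orthogonal, and each has norm at most $R$. They are bounded by $R\sqrt k=\sqrt2$ and by one, respectively. So in both cases
\[
\|b\|\le\sqrt2R,\qquad|b|\le5/2,\qquad|\bar f|\le7/2 .
\]

Under the null distribution $P_0$, let $Y$, $A$ and $W$ be independent, with $Y$ uniform on $\{-6,6\}$, $A\sim\nu$, and $W$ uniform on $\{\pm1,\dots,\pm J\}$. Let $P_f$ have density $1+y\bar f(a)/36$ with respect to $P_0$. This is a randomized experiment with curve $\bar f\in S^r$. The likelihood ratio $\mathcal L$ of $\int P_f^n\,d\Pi(f)$ to $P_0^n$ satisfies
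\[
E_0\mathcal L^2=\iint\{1+\ip{\bar f}{\bar f'}/36\}^nd\Pi\,d\Pi\le\iint e^{n\ip{\bar f}{\bar f'}/36}d\Pi\,d\Pi\le2,
\]
by Lemma~\ref{lem:energy} and Jensen's inequality. A test of level $\alpha$ therefore has average power at most $\sqrt{2\alpha}<1-\alpha$. This proves the bound for $\nrand$.

For $\nobs$, we hide the perturbation $b$ in random signs attached to the covariate, following Robins et al.\ (2009) and Balakrishnan et al.\ (2023). Take $\hat\mu=0$ and $\hat\pi=1$. Let $\sigma(1),\dots,\sigma(J)$ be independent uniform signs, and set $\sigma(-w)=-\sigma(w)$. Let $P_{f,\sigma}$ have the same law of $W$ as $P_0$, with $Y\in\{-6,6\}$ and
\[
\pi(a\mid w)=1+\sigma(w)b(a)/5,\qquad\mu(a,w)=\theta(a)+5\sigma(w).
\]
This distribution satisfies (A1), has curve $\theta\in S$, and has $r_P^2\le26\|b\|^2/25\le r^2$. Its density with respect to $P_0$ is
\[
\{1+\sigma(w)b(a)/5\}\big[1+y\{\theta(a)+5\sigma(w)\}/36\big],
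\]
and the average of this density over $\sigma(w)$ is $1+y\bar f(a)/36$.

On the event that $|W_1|,\dots,|W_n|$ are distinct, the signs $\sigma(W_i)$ are independent, so the mixture of the $P_{f,\sigma}^n$ has likelihood ratio $\mathcal L$. The complement of this event has probability at most $n^2/J$. The average power is thus at most $\sqrt{2\alpha}+n^2/J$, which is less than $1-\alpha$ for large $J$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, we may assume that $N(S^{3r})<\infty$. Apply Theorem~\ref{thm:upper} with $R=3r$, $\varepsilon=1/2$ and $m=N(S^{3r})+2$, and reject when $R_n>r$. In the randomized experiment, take $\hat\mu=0$ and $\hat\pi=1$, so that $r_P=0$.

In both models, $R_n\le r$ with probability at least $1-\alpha$ under the null. Under the alternative, $\dist(\theta_P,S)+r_P\le r$ in both models, so $R_n>(3r-r)/2=r$ with probability at least $1-\alpha$. The last two inequalities follow by applying the lower bounds with $6r$ in place of $r$.
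\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:solid}]
By Theorem~\ref{thm:main}, it suffices to show that $N\{(\mathcal C_{\rho+R})^R\}\le N(\mathcal C_\rho)$. Let $f=\theta+u$ be finitely supported, with $\theta\in\mathcal C_{\rho+R}$ and $\|u\|\le R$. Subscripts denote coefficients in $(\phi_j)$. Put $t_j=\min(|\theta_j|,|f_j|)$. Then $0\le|\theta_j|-t_j\le|u_j|$, so $\sum_jt_j^2>\rho^2$. Choose $J$ such that $\sum_{j\le J}t_j^2>\rho^2$ throughout the support.

With independent uniform signs, $g=\sum_{j\le J}\pm t_j\phi_j$ is finitely supported in $\mathcal C_\rho$. Writing primes for independent copies,
\[
\E e^{m\ip g{g'}}=\E\prod_{j\le J}\cosh(mt_jt_j')\le\E\prod_{j\le J}\cosh(mf_jf_j')\le\E\exp\Big(m\sum_{j\le J}f_jf_j'\Big)\le\E e^{m\ip f{f'}} .
\]
The middle inequality holds because each monomial in the products $f_jf_j'$ has an expectation that is a square, and the hyperbolic cosines omit some of these monomials. The last inequality is Lemma~\ref{lem:energy}.
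\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abdalla, P., Paouris, G., and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. \emph{Annals of Statistics}, 38, 3063--3092.

Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra and its Applications}, 26, 203--241.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \emph{Annals of Statistics}, 31, 225--251.

Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publications Math\'ematiques de l'IH\'ES}, 90, 5--43.

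Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. \emph{Conference on Learning Theory}.

Chv\'atal, V. (1979). A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4, 233--235.

Datta, N. and Renner, R. (2009). Smooth entropies and the quantum information spectrum. \emph{IEEE Transactions on Information Theory}, 55, 2807--2815.

De, A., Nadimpalli, S., and Servedio, R. A. (2022). Convex influences. \emph{Innovations in Theoretical Computer Science}.

Doss, C. R., Weng, G., Wang, L., Moscovice, I., and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. \emph{Annals of Statistics}, 52. arXiv:2202.03369.

Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 1261--1282.

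Hudson, A. et al. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Li, Y. and Neykov, M. (2023). Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

Regula, B., Lami, L., and Datta, N. (2025). Tight relations and equivalences between smooth relative entropies. Preprint.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

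Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, no.\ 82.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. \emph{IEEE Symposium on Foundations of Computer Science}.

Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. \emph{Journal of the American Statistical Association}, 117, 1551--1562. arXiv:2001.05344.

\endgroup
\end{document}
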